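# Worst-case optimal error bounds for the minimizer in certified reduced basis optimization of linear coercive PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error in the optimal parameter when a problem with quadratic cost and a linear, uniformly coercive state equation is solved by a reduced basis (RB) method. The bound of Manzoni and Pagani is of first order in the tolerance $\varepsilon$ on the state and adjoint residuals, and it involves the high-fidelity Hessian on a ball. For the adjoint-corrected reduced cost we prove a bound which is evaluated online and admits convex constraints. Near a minimizer with positive definite Hessian it has size $O(N\varepsilon^2)$, provided the reduced problem is solved to that accuracy. Here $N=\varepsilon^{-1/k}$ for $C^k$ parameter dependence with $k\ge2$. For analytic dependence, $N=\log(1/\varepsilon)$ away from the boundary of the training domain and $N=\log^2(1/\varepsilon)$ up to the boundary. No sensitivity snapshots are needed. With $m$ further pairs of high-fidelity solves the error becomes $O(N^{2m+1}\varepsilon^{2m+2})$. We show that no deterministic method with the same information has a better worst-case rate. This is proved for $m=0$ in all three cases, and for every $m$ in the first two cases when there are at least $3m+1$ parameters.

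## 1 Introduction

Many control, design and identification problems consist in minimizing a cost $J_h(\mu)$ over finitely many parameters, where each evaluation requires a high-fidelity PDE solve. RB methods replace the state and adjoint equations by small Galerkin systems, whose spaces are enlarged offline until the residuals fall below a tolerance $\varepsilon$. In this paper we determine how accurately such a model locates the optimal parameter.

Our starting point is Theorem 5.4 of Manzoni and Pagani [11]. Let $J_n$ be the reduced cost, let $|\nabla J_n(\hat\mu_n)|\le\varepsilon_{opt}$, and put

$$\lambda=\|\nabla^2J_h(\hat\mu_n)^{-1}\|,\qquad \epsilon_*=\varepsilon_{opt}+|\nabla J_h(\hat\mu_n)-\nabla J_n(\hat\mu_n)| .$$

If $\nabla^2J_h$ stays within $1/(2\lambda)$ of $\nabla^2J_h(\hat\mu_n)$ on the ball of radius $2\lambda\epsilon_*$ around $\hat\mu_n$, then this ball contains a unique stationary point of $J_h$. The gradient error in $\epsilon_*$ is bounded linearly in the residuals, so that the resulting estimate is $O(\varepsilon_{opt}+\varepsilon)$.

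Dihlmann and Haasdonk [8] gave an online parameter bound based on sensitivities, and Qian et al. [14] used cost and gradient bounds in a trust-region method. The closest works are those of Keil et al. [10] and Banholzer et al. [2]. They minimize the reduced cost with the adjoint correction of [3, 13]. They bound its gradient and Hessian errors by expressions containing products of residuals and sensitivity residuals. The parameter bound in [2] uses the high-fidelity gradient and Hessian. For finite elements, adjoint-weighted estimates of parameter errors go back to [4].

A product bound improves on first order only if the sensitivity residuals are small. This can be enforced by adding sensitivity snapshots [10], at a cost which grows with the number of parameters. To our knowledge, these residuals have not been bounded in terms of the state and adjoint tolerance alone. For general surrogates, accurate values do not give accurate stationary points [15], and certified Hessian bounds remain an obstacle [9].

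In this work:

1. we show that any spaces with residuals at most $\varepsilon$ on the parameter domain have sensitivity residuals $O(N\varepsilon)$, with $N$ as in the abstract (Proposition 4.2);
2. we deduce an online bound of size $O(\varepsilon_{opt}+N\varepsilon^2)$ for the minimizer of the corrected cost, under convex constraints and a local positivity condition on the reduced Hessian (Theorem 4.5). The order is $\varepsilon^{3/2}$ under the $C^2$ assumption of [11], and $\varepsilon^2\log(1/\varepsilon)$ for analytic data in the interior;
3. we show that each further pair of high-fidelity solves gains a factor $O(N^2\varepsilon^2)$, and that the first pair gives a two-sided error estimate;
4. we prove matching worst-case lower bounds for all deterministic methods using the same information, in the cases listed in the abstract (Theorems 5.1 and 5.2).

The corrected cost and the product form of the estimates are taken from the works above. The new results are the rates and their optimality. The correction is needed in general, since the uncorrected method can have an error of exact order $\varepsilon$ (Sect. 5.3).

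Sect. 2 states the assumptions and Sect. 3 introduces the RB approximation. The error bounds are derived in Sect. 4, and their sharpness is shown in Sect. 5.

## 2 Problem setting

Let $\mathcal P\subset\mathbb R^d$ be compact and convex, with diameter $d_{\mathcal P}$, and let it contain a ball of radius $r_{\mathcal P}>0$. The admissible set $\mathcal P_{ad}\subseteq\mathcal P$ is nonempty and closed. The high-fidelity space $X_h$ is a real Hilbert space, which we identify with its dual. We consider

$$\min_{\mu\in\mathcal P_{ad}}J_h(\mu)=\tilde J(u_h(\mu),\mu)\qquad\text{s.t.}\qquad A(\mu)u_h(\mu)=f(\mu), \tag{1}$$

where

$$\tilde J(u,\mu)=\tfrac12(S(\mu)u,u)+(l(\mu),u)+c(\mu),\qquad S=S^*,\qquad (A(\mu)v,v)\ge\alpha\|v\|^2$$

for some $\alpha>0$ and all $\mu\in\mathcal P$, $v\in X_h$. This covers the tracking costs with a quadratic parameter penalty of [11]. The adjoint state solves $A^*p_h=Su_h+l$. A point $\mu\in\mathcal P_{ad}$ is *stationary* if $\nabla J_h(\mu)\cdot(\mu'-\mu)\ge0$ for all $\mu'\in\mathcal P_{ad}$.

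We assume affine decompositions $A(\mu)=\sum_q\Theta^a_q(\mu)A_q$, and likewise for $f,S,l$. Derivatives are measured in the norm of multilinear maps. Let $M_j$ be known bounds on $\mathcal P$ for the $j$-th derivatives of $A,f,S,l,c$. For $0<\varepsilon\le e^{-2}$ we distinguish three cases, each with a convex set $\mathcal P_0$ and a factor $N\ge1$.

| case | regularity of the data | $\mathcal P_0$ | $N$ |
|---|---|---|---|
| (a) | $C^k$, with $2\le k<\infty$ | $\mathcal P$ | $\varepsilon^{-1/k}$ |
| (b) | $M_j=M_0\,j!\,t_*^{-j}$ for all $j$ | $\{\mu\in\mathcal P:\operatorname{dist}(\mu,\partial\mathcal P)\ge\delta_0\}$ | $\log(1/\varepsilon)$ |
| (c) | as in (b) | $\mathcal P$ | $\log^2(1/\varepsilon)$ |

Here $t_*,\delta_0>0$ are fixed, and $k=\infty$ in cases (b) and (c). The regularity in these two cases holds whenever $c$ and the functions $\Theta$ are real analytic near $\mathcal P$.

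Constants denoted by $C$ depend only on $\alpha$, the $M_j$, $k$, $d$, $d_{\mathcal P}$, $r_{\mathcal P}$ and $\delta_0$. In particular, they do not depend on $\varepsilon$, on $X_h$, or on the reduced spaces.

## 3 Reduced basis method

### 3.1 RB approximation and corrected cost

Let $X_n^u,X_n^p\subset X_h$ be arbitrary finite-dimensional subspaces. The Galerkin solutions $u_n(\mu)\in X_n^u$ and $p_n(\mu)\in X_n^p$ are defined by

$$r_u:=f-Au_n\perp X_n^u,\qquad r_p:=Su_n+l-A^*p_n\perp X_n^p .$$

We write $\mathbf r=(r_u,r_p)\in X_h\times X_h$ and

$$\rho_0=\|\mathbf r\|,\qquad \rho_1=\Big(\sum_i\|\partial_i\mathbf r\|^2\Big)^{1/2},\qquad \rho_2=\Big(\sum_{i,j}\|\partial_i\partial_j\mathbf r\|^2\Big)^{1/2}.$$

The greedy algorithms of [11] aim, up to the stability factor, at the condition

$$\rho_0(\mu)\le\varepsilon\qquad\forall\mu\in\mathcal P . \tag{2}$$

Corollary 4.3 shows that (2) can be verified on a finite training set. As in [10], we minimize the corrected cost

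$$L_n(\mu)=\tilde J(u_n(\mu),\mu)+(r_u(\mu),p_n(\mu)).$$

It coincides with the reduced cost of [11] if $X_n^p\subseteq X_n^u$.

By *reduced data* we mean the functions $\Theta$ and $c$, the vectors $f_q,l_q$, and the vectors $\zeta,A_q\zeta,A_q^*\zeta,S_q\zeta$, where $\zeta$ runs through bases of $X_n^u$ and $X_n^p$. The components of $\mathbf r$ and of its derivatives are linear combinations of these vectors. Their coefficients are found by differentiating the two reduced systems. Once the Gram matrix of these vectors is stored, $L_n$, its derivatives and $\rho_0,\rho_1,\rho_2$ are therefore computed at a cost independent of $\dim X_h$.

**Lemma 3.1.** *The error $E:=J_h-L_n$ satisfies*

$$E=\tfrac12(K\mathbf r,\mathbf r),\qquad K=K^*=\begin{pmatrix}A^{-*}SA^{-1}&A^{-*}\\A^{-1}&0\end{pmatrix}. \tag{3}$$

*Proof.* With $e=u_h-u_n=A^{-1}r_u$ we have

$$E=(Su_n+l,e)+\tfrac12(Se,e)-(Ae,p_n)=(r_p,e)+\tfrac12(Se,e).\qquad\square$$

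### 3.2 Differentiability, uniformly in the reduced spaces

For a power series $\phi$ with nonnegative coefficients, write $F\ll\phi$ if $\|D^jF(\mu)\|\le\phi^{(j)}(0)$ for all $\mu\in\mathcal P$ and $j\le k$. By the Leibniz rule, this relation is compatible with sums and products. Define

$$M(t)=\sum_{j\le k}\frac{M_j}{j!}t^j,\qquad g(t)=\frac1{\alpha+M_0-M(t)},$$

$$\phi_r=M(1+gM)(2+gM),\qquad \phi_K=g+g^2M,\qquad \phi_J=\tfrac12g^2M^3+gM^2+M .$$

The numbers $\Gamma_j=\phi_r^{(j)}(0)$ and $\kappa_j=\phi_K^{(j)}(0)$ are explicit. For instance, $\kappa_0=1/\alpha+M_0/\alpha^2$.

**Lemma 3.2.** *For any choice of the reduced spaces, $\mathbf r\ll\phi_r$, $K\ll\phi_K$ and $J_h\ll\phi_J$. In cases (b) and (c),*

$$\Gamma_j\le\phi_r(t_0)\,j!\,t_0^{-j},\qquad t_0=\frac{\alpha t_*}{2M_0+\alpha}. \tag{4}$$

*Proof.* Let $\iota$ be the inclusion of a closed subspace into $X_h$, and let $W=(\iota^*A\iota)^{-1}$. Coercivity gives $\|W\|\le1/\alpha$. Differentiating $(\iota^*A\iota)W=I$ gives

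$$\|D^jW\|\le\frac1\alpha\sum_{i=1}^j\binom ji M_i\|D^{j-i}W\|,\qquad j\ge1 .$$

Since $\alpha g=1+(M-M_0)g$, the numbers $g^{(j)}(0)$ satisfy this recursion with equality. Hence $\iota W\iota^*\ll g$.

This applies to $A^{-1}$ and to the Galerkin solution operators $G_u,G_p$ of the two reduced spaces. The three majorants now follow from $u_h=A^{-1}f$, from (3), and from

$$r_u=(I-AG_u)f,\qquad r_p=(I-A^*G_p^*)(SG_uf+l).$$

In the analytic cases $M(t)=M_0/(1-t/t_*)$, so that $M(t_0)-M_0=\alpha/2$. Thus $\phi_r$ converges at $t_0$. Its coefficients are nonnegative, which gives (4). $\square$

## 4 A posteriori error estimation

### 4.1 Sensitivities of the residuals

We use the inequalities of Bernstein and Markov [7, Ch. 4]. For a real polynomial $P$ of degree at most $j$ they state that

$$|P'(0)|\le j\max_{[-1,1]}|P|,\qquad \max_{[-1,1]}|P'|\le j^2\max_{[-1,1]}|P| .$$

The next lemma is a classical consequence of Landau–Kolmogorov type. We prove it in order to track the dependence on $j$. Polynomial inverse inequalities were applied to RB errors in [6], for the purpose of choosing training sets.

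**Lemma 4.1.** *Let $F\in C^j(\mathcal P;Y)$, with $Y$ a Banach space, $j\ge1$ and $\|D^jF\|\le\Gamma$. Let $\mu\in\mathcal P$ and $\delta>0$.*

1. *If $\bar B_\delta(\mu)\subset\mathcal P$, then*
$$\|DF(\mu)\|\le\frac j\delta\Big(\max_{\bar B_\delta(\mu)}\|F\|+\frac{\Gamma\delta^j}{j!}\Big).$$
2. *If $\delta\le d_{\mathcal P}$, then*
$$\|DF(\mu)\|\le\frac{2j^2d_{\mathcal P}}{r_{\mathcal P}\,\delta}\Big(\max_{\mathcal P}\|F\|+\frac{\Gamma\delta^j}{j!}\Big).$$

*Proof.* Both claims are trivial for $j=1$, so let $j\ge2$. After composing with a functional of norm one, we may assume that $F$ is real valued. Let $\xi$ be a unit vector.

For the first claim, take the Taylor polynomial of degree $j-1$ at $t=0$ of $t\mapsto F(\mu+t\delta\xi)$. On $[-1,1]$ it is bounded by the bracket, and its derivative at $0$ is $\delta\,DF(\mu)\xi$. Bernstein's inequality gives the claim.

For the second, let $\bar B_{r_{\mathcal P}}(\mu_0)\subset\mathcal P$ and $z_\pm=\mu_0\pm r_{\mathcal P}\xi-\mu$. Then $|z_\pm|\le d_{\mathcal P}$, and $\mu+t\delta z_\pm/d_{\mathcal P}\in\mathcal P$ for $t\in[0,1]$. The same argument, with Markov's inequality on $[0,1]$, bounds $|DF(\mu)z_\pm|$ by $2j^2d_{\mathcal P}/\delta$ times the bracket. Finally, $\xi=(z_+-z_-)/(2r_{\mathcal P})$. $\square$

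**Proposition 4.2.** *Under (2),*

$$\rho_1\le CN\varepsilon,\qquad \rho_2\le CN^2\varepsilon\qquad\text{on }\mathcal P_0 .$$

*Proof.* Choose $j\ge2$ and $\delta$ as follows:

- in case (a), $j=k$ and $\delta=d_{\mathcal P}\,\varepsilon^{1/k}$;
- in case (b), $j=\lceil\log(1/\varepsilon)\rceil$ and $\delta=\min\{t_0/e,\delta_0/2\}$;
- in case (c), $j=\lceil\log(1/\varepsilon)\rceil$ and $\delta=\min\{t_0/e,d_{\mathcal P}\}$.

Put $\Lambda=j/\delta$ in case (b), and $\Lambda=2j^2d_{\mathcal P}/(r_{\mathcal P}\delta)$ otherwise. Using (4) in the analytic cases, we always have

$$j/\delta\le\Lambda\le CN,\qquad \Gamma_j\delta^j/j!\le C\varepsilon .$$

Let $\bar\varepsilon=\max_{\mathcal P}\rho_0+\Gamma_j\delta^j/j!$. Lemmas 3.2 and 4.1 give

$$\|D\mathbf r\|\le\Lambda\bar\varepsilon . \tag{5}$$

This holds on $\mathcal P$ in cases (a) and (c), and on the closed $\delta$-neighbourhood of $\mathcal P_0$ in case (b). Now apply Lemma 4.1 to $F=D\mathbf r$, with $j-1$ in place of $j$. On $\mathcal P_0$ we obtain

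$$\|D^2\mathbf r\|\le\Lambda\Big(\Lambda\bar\varepsilon+\frac j\delta\,\frac{\Gamma_j\delta^j}{j!}\Big)\le2\Lambda^2\bar\varepsilon .$$

By (2), $\bar\varepsilon\le C\varepsilon$. Since $\rho_1\le\sqrt d\,\|D\mathbf r\|$ and $\rho_2\le d\,\|D^2\mathbf r\|$, the proof is complete. $\square$

**Corollary 4.3.** *In cases (a) and (c) there is $c_0>0$, with the same dependencies as $C$, such that the following holds. If every point of $\mathcal P$ is within distance $c_0/N$ of a training set $\Xi\subset\mathcal P$, and $\rho_0\le\varepsilon/2$ on $\Xi$, then (2) holds.*

*Proof.* Estimate (5) was obtained without (2). Suppose that $\varepsilon^*=\max_{\mathcal P}\rho_0>\varepsilon$. Then $\bar\varepsilon\le C\varepsilon^*$, and (5) gives $\varepsilon^*\le\varepsilon/2+Cc_0\varepsilon^*$. This is impossible if $Cc_0\le1/2$. $\square$

### 4.2 Cost functional, gradient and Hessian

The bounds (6) below are a compact form of the product estimates in [2, 10]. Their size (7) comes from Proposition 4.2.

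**Proposition 4.4.** *On $\mathcal P$ we have*

$$\begin{aligned}
|E|&\le\Delta^J:=\tfrac12\kappa_0\rho_0^2,\\
|\nabla E|&\le\Delta^\nabla:=\kappa_0\rho_0\rho_1+\tfrac12\kappa_1\rho_0^2,\\
\|\nabla^2E\|&\le\Delta^H:=\kappa_0(\rho_1^2+\rho_0\rho_2)+2\kappa_1\rho_0\rho_1+\tfrac12\kappa_2\rho_0^2 .
\end{aligned}\tag{6}$$

*Under (2), on $\mathcal P_0$,*

$$\Delta^\nabla\le CN\varepsilon\,\rho_0,\qquad \Delta^H\le CN^2\varepsilon^2 . \tag{7}$$

*Proof.* Let primes denote derivatives along a unit vector. By (3) and the symmetry of $K$,

$$E'=(K\mathbf r,\mathbf r')+\tfrac12(K'\mathbf r,\mathbf r),$$

$$E''=(K\mathbf r',\mathbf r')+(K\mathbf r,\mathbf r'')+2(K'\mathbf r,\mathbf r')+\tfrac12(K''\mathbf r,\mathbf r).$$

Since $\|\mathbf r'\|\le\rho_1$ and $\|\mathbf r''\|\le\rho_2$, Lemma 3.2 gives (6). Proposition 4.2 then gives (7). $\square$

### 4.3 Optimal solution

In this subsection $\mathcal P_{ad}$ is convex. Let $\hat\mu_n\in\mathcal P_{ad}$ satisfy the stopping criterion

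$$\nabla L_n(\hat\mu_n)\cdot(\mu-\hat\mu_n)\ge-\varepsilon_{opt}|\mu-\hat\mu_n|\qquad\forall\mu\in\mathcal P_{ad}. \tag{8}$$

At an interior point this means $|\nabla L_n(\hat\mu_n)|\le\varepsilon_{opt}$. Fix $R>0$ and set $B=\mathcal P_{ad}\cap\bar B_R(\hat\mu_n)$.

If further high-fidelity solves are affordable, we improve $\mu^{(0)}=\hat\mu_n$ by a first-order model correction, as in [1]:

$$\mu^{(j+1)}=\operatorname*{arg\,min}_{\mu\in B}\ \big\{L_n(\mu)+\nabla E(\mu^{(j)})\cdot\mu\big\}. \tag{9}$$

Each step needs $\nabla J_h(\mu^{(j)})$, that is, one state solve and one adjoint solve.

**Theorem 4.5.** *Let $\mathcal P_{ad}$ be convex and let (8) hold. Suppose that, for some $\gamma>0$,*

$$\lambda_{\min}(\nabla^2L_n)-\Delta^H\ge\gamma\ \text{ on }B,\qquad \Delta^\mu:=\frac{\varepsilon_{opt}+\Delta^\nabla(\hat\mu_n)}{\gamma}<R . \tag{10}$$

1. *The set $B$ contains exactly one stationary point $\hat\mu_h$ of (1). It is a strict local minimizer, and*
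$$|\hat\mu_h-\hat\mu_n|\le\Delta^\mu .$$
*It is the unique global minimizer if $L_n-\Delta^J>L_n(\hat\mu_n)+\Delta^J(\hat\mu_n)$ on $\mathcal P_{ad}\setminus B$.*

2. *Let $\chi=\gamma^{-1}\max_B\Delta^H$. Then $|\hat\mu_h-\mu^{(m)}|\le\chi^m\Delta^\mu$ for all $m\ge0$. If $\chi<1$, then*
$$\frac{|\mu^{(1)}-\hat\mu_n|}{1+\chi}\le|\hat\mu_h-\hat\mu_n|\le\frac{|\mu^{(1)}-\hat\mu_n|}{1-\chi}.$$

3. *If (2) holds and $B\subset\mathcal P_0$, then*
$$\Delta^\mu\le\frac{\varepsilon_{opt}+CN\varepsilon\,\rho_0(\hat\mu_n)}{\gamma},\qquad \chi\le\frac{CN^2\varepsilon^2}{\gamma}.$$
*If moreover $\varepsilon_{opt}\le N\varepsilon^2$, then*
$$|\hat\mu_h-\mu^{(m)}|\le(C/\gamma)^{m+1}\,N^{2m+1}\varepsilon^{2m+2},\qquad m\ge0 . \tag{11}$$

*Proof.* By (6) and (10),

$$\nabla^2J_h\succeq\gamma I\quad\text{and}\quad\nabla^2L_n\succeq\gamma I\qquad\text{on }B. \tag{12}$$

*Part 1.* The function $J_h$ has a unique minimizer $\hat\mu_h$ on the compact convex set $B$. This point is the only solution of the first-order variational inequality on $B$. Put $z=\hat\mu_h-\hat\mu_n$, so that $\nabla J_h(\hat\mu_h)\cdot z\le0$. By (12), (8) and (6),

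$$\gamma|z|^2\le\big(\nabla J_h(\hat\mu_h)-\nabla J_h(\hat\mu_n)\big)\cdot z\le-\nabla J_h(\hat\mu_n)\cdot z\le\big(\varepsilon_{opt}+\Delta^\nabla(\hat\mu_n)\big)|z| .$$

Thus $|z|\le\Delta^\mu<R$. It follows that $\hat\mu_h$ is a strict local minimizer on $\mathcal P_{ad}$, and hence stationary. Any stationary point in $B$ solves the variational inequality on $B$, so it equals $\hat\mu_h$. Under the additional condition, (6) gives $J_h(\mu)>J_h(\hat\mu_n)\ge J_h(\hat\mu_h)$ for all $\mu\in\mathcal P_{ad}\setminus B$.

*Part 2.* For $v\in\mathbb R^d$, let $\Psi(v)$ be the minimizer of $L_n(\mu)+v\cdot\mu$ on $B$. Adding the variational inequalities for $\Psi(v)$ and $\Psi(v')$, and using (12), gives $|\Psi(v)-\Psi(v')|\le|v-v'|/\gamma$. By (6), the map $\Phi=\Psi\circ\nabla E$ is therefore Lipschitz on $B$ with constant $\chi$.

Since $\nabla L_n+\nabla E=\nabla J_h$, we have $\Phi(\hat\mu_h)=\hat\mu_h$. Also $\mu^{(j+1)}=\Phi(\mu^{(j)})$. Hence

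$$|\hat\mu_h-\mu^{(m)}|\le\chi^m|\hat\mu_h-\hat\mu_n| .$$

Part 1 gives the first claim. The case $m=1$ and the triangle inequality give the second.

*Part 3.* Insert (7) into the definitions of $\Delta^\mu$ and $\chi$, and use $\rho_0(\hat\mu_n)\le\varepsilon$. $\square$

The reduction error enters the bound of [11] through a multiple of $\rho_0(\hat\mu_n)$. Theorem 4.5 multiplies this term by $N\varepsilon$, and part 1 involves no high-fidelity Hessian. By part 2, two high-fidelity solves give an estimate with effectivity $1+O(N^2\varepsilon^2/\gamma)$. In comparison, one evaluation of the Hessian in [11] takes $d+2$ solves. Unlike [11, Theorem 5.4], our statement does not cover stationary points with an indefinite Hessian.

**Remark 4.1 (the test succeeds).** Assume (2), and let $\mu^*$ be a stationary point with $\nabla^2J_h\succeq2\gamma I$ on $\mathcal P_{ad}\cap\bar B_{2R}(\mu^*)$. Case (a) with $k=2$ gives $\Delta^H\le C\varepsilon$ and $\Delta^\nabla\le C\varepsilon^{3/2}$ on all of $\mathcal P$. Suppose that

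$$C\varepsilon\le\gamma/2,\qquad \varepsilon_{opt}+C\varepsilon^{3/2}<\gamma R .$$

Then (10) holds at every $\hat\mu_n\in\bar B_R(\mu^*)$ satisfying (8). Such a point exists even for $\varepsilon_{opt}=0$. To see this, repeat the proof of part 1 around $\mu^*$, with the roles of $J_h$ and $L_n$ exchanged.

**Remark 4.2 (a test at one point).** The first condition in (10) was used only to obtain (12). If $k\ge3$, Lemma 3.2 and (3) bound the third derivatives of both $J_h$ and $L_n$ by

$$\Gamma_*=\big(\phi_J+\tfrac12\phi_K\phi_r^2\big)'''(0).$$

The theorem therefore remains true if that condition is replaced by

$$\lambda_{\min}(\nabla^2L_n(\hat\mu_n))-\Delta^H(\hat\mu_n)-\Gamma_*R\ge\gamma .$$

The local certificate in part 1 then needs reduced computations at $\hat\mu_n$ only.

### 4.4 Degenerate minimizers and nonconvex constraints

The gain in order persists without a positive definite Hessian. The following argument is a standard one from perturbation theory; see [5, Sect. 4.4].

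**Proposition 4.6.** *Assume (2), and let $\mathcal P_{ad}\subset\mathcal P_0$ be closed, not necessarily convex. Let $\mathcal S_h$ and $\mathcal S_n$ be the sets of global minimizers of $J_h$ and $L_n$ on $\mathcal P_{ad}$. Suppose that, for some $\gamma>0$ and $s>1$,*

$$J_h(\mu)-\min_{\mathcal P_{ad}}J_h\ge\gamma\operatorname{dist}(\mu,\mathcal S_h)^s\qquad\forall\mu\in\mathcal P_{ad}.$$

*Then every point of $\mathcal S_n$ is within distance $(CN\varepsilon^2/\gamma)^{1/(s-1)}$ of $\mathcal S_h$. The same statement holds with $(J_h,\mathcal S_h)$ and $(L_n,\mathcal S_n)$ exchanged.*

*Proof.* Let $\hat\mu_n\in\mathcal S_n$, and let $\hat\mu_h$ be a nearest point of $\mathcal S_h$. We have $L_n(\hat\mu_n)\le L_n(\hat\mu_h)$, and the segment between the two points lies in $\mathcal P_0$. Hence, by (7),

$$\gamma|\hat\mu_n-\hat\mu_h|^s\le J_h(\hat\mu_n)-J_h(\hat\mu_h)\le E(\hat\mu_n)-E(\hat\mu_h)\le CN\varepsilon^2|\hat\mu_n-\hat\mu_h| .$$

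The argument is symmetric in the two functions. $\square$

## 5 Sharpness of the estimates

A *method with $m$ queries* is a deterministic procedure of the following kind. It knows $\mathcal P$, $\mathcal P_{ad}$, $\varepsilon$, $\alpha$, the $M_j$ and the reduced data. It makes $m$ successive choices of a point $\mu^j\in\mathcal P$. After each choice it receives $u_h(\mu^j)$, $p_h(\mu^j)$, and the reduced data of the spaces enlarged by these snapshots. It then returns an approximation of $\hat\mu_h$. No limit is placed on its computing time.

Minimizing $L_n$ and performing $m$ steps of (9) is such a method. If $\mathcal P_{ad}\subset\mathcal P_0$ is convex, $\nabla^2J_h\succeq\frac12I$, (2) holds and $\varepsilon$ is small, then it attains (11) with $B=\mathcal P_{ad}$ and $\gamma=1/4$. We now show that this rate cannot be improved.

### 5.1 A lower bound for any fixed number of queries

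**Theorem 5.1.** *Fix $m\ge0$, $d\ge3m+1$, and case (a) or (b). Let $\mathcal P=\bar B_1(0)$, $\mathcal P_{ad}=\bar B_{1/2}(0)$ and $\delta_0=1/2$. There are $c_1,\varepsilon_0>0$ and bounds $M_j$, all independent of $\varepsilon$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every method with $m$ queries, there is a problem (1) such that*

- *the cost is of tracking type, $\alpha=3/4$, and $\frac12I\preceq\nabla^2J_h\preceq\frac32I$ on $\mathcal P$;*
- *the reduced spaces are spanned by snapshots and satisfy (2);*
- *the error of the method is at least $c_1N^{2m+1}\varepsilon^{2m+2}$.*

*Proof. Step 1: a family of problems.* Let $Z=\mathbb R\times\mathbb R^d$ and $b_0=(1,0)$. We identify $\mathbb R^d$ with $b_0^\perp$ and denote the orthogonal projection onto it by $\Pi$. With $\nu=N/4$, set

$$V(x)=\frac{1+\cos|x|}2\,b_0+\frac{\sin|x|}{|x|}\,x,\qquad w(\mu)=\frac\varepsilon2V(\nu\mu).$$

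Then $|w|\le\varepsilon/\sqrt2$. For an orthogonal map $U$ of $Z$, take $X_h=\mathbb R\times Z\times Z\times\mathbb R$ and

$$A(\mu)u=\big(u_1,\ u_2-u_1w,\ u_3-\tfrac14Uu_2,\ u_4-w\cdot u_3\big),\qquad f=(1,0,0,0),$$

$$\tilde J(u,\mu)=\tfrac12(1+u_4)^2+\tfrac12|\mu|^2 .$$

Since $\|I-A\|\le1/4$, we may take $\alpha=3/4$. The affine decomposition has the components of $w$ as coefficients, and only its constant term depends on $U$.

The function $V$ is smooth and each of its derivatives is bounded on $\mathbb R^d$. Thus $\|D^jw\|\le C_j\varepsilon\nu^j$. In case (a) this is bounded uniformly in $\varepsilon$ for $j\le k$.

In case (b) we use that $V$ extends to an entire function with $|V(z)|\le(1+|z|)e^{|z|}\le e^{2|z|}$. Hence $|w(z)|\le\frac\varepsilon2e^{4\nu}=\frac12$ for complex $z$ with $|z|\le2$. Cauchy's estimates give analytic bounds $M_j$ independent of $\varepsilon$.

With $y=\frac14w\cdot Uw$, the state and the adjoint state are

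$$u_h=\big(1,\ w,\ \tfrac14Uw,\ y\big),\qquad p_h=(1+y)\big(y,\ \tfrac14U^*w,\ w,\ 1\big).$$

For small $\varepsilon$, the set $\mathcal P$ contains points with $|\mu|=\pi/\nu$, where $w=0$. The snapshots there give $X_n^u=\operatorname{span}(1,0,0,0)$ and $X_n^p=\operatorname{span}(0,0,0,1)$. The residuals are $r_u=(0,w,0,0)$ and $r_p=(0,0,w,0)$, so (2) holds.

The reduced data of these spaces do not depend on $U$. Because $U^*U=UU^*=I$, the answer to a query at $\mu$ depends on $U$ only through $Uw(\mu)$ and $U^*w(\mu)$.

Finally, $J_h=\frac12(1+y)^2+\frac12|\mu|^2$, with $\|D^jy\|\le C\varepsilon^2\nu^j$ for $j\le2$. As $\varepsilon\nu\to0$, the stated Hessian bounds hold for small $\varepsilon$. The minimizer is interior and satisfies $|\hat\mu_h|\le C\varepsilon^2\nu$.

*Step 2: choice of $U$.* We use a resisting oracle in the manner of [12]. Given orthonormal vectors $b_{-m},\dots,b_{m+1}$, let $U$ shift them cyclically,

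$$Ub_i=b_{i+1}\quad(i\le m),\qquad Ub_{m+1}=b_{-m},$$

and let it be the identity on their orthogonal complement.

The vectors are chosen while the method runs. At the $j$-th query, choose $b_j$ and $b_{-j}$ orthogonal to the earlier $b_i$ and to $w(\mu^1),\dots,w(\mu^j)$. At the end, choose $b_{m+1}$ orthogonal to all the other $b_i$ and to all $w(\mu^j)$. This is possible because $\dim Z\ge3m+2$.

The vector $w^j=w(\mu^j)$ is then orthogonal to every $b_i$ with $|i|\ge j$. Therefore

$$U^{\pm1}w^j=w^j+\sum_{|i|<j}(w^j\cdot b_i)(b_{i\pm1}-b_i).$$

The right-hand side is known at the time of the $j$-th query, so the answers are consistent with the final $U$. They do not change if $b_{m+1}$ is replaced by $-b_{m+1}$. The method thus returns the same point for both choices of sign.

Changing the sign conjugates $U$ by the reflection in $b_{m+1}^\perp$. This reflection commutes with $V$, so it maps one minimizer to the other. For one of the two signs, the error is consequently at least $|\hat\mu_h\cdot b_{m+1}|$.

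*Step 3: the minimizer.* Put $T=\frac12(U+U^*)$, $\eta=\varepsilon^2\nu^2/8$ and $x=\nu\hat\mu_h$. Then $|x|\le C\eta\to0$. The equation $\nabla J_h(\hat\mu_h)=0$ reads

$$x+\eta(1+y)\,DV(x)^*\,TV(x)=0 .$$

Write $V(x)=\phi(|x|^2)b_0+\psi(|x|^2)x$, where $\phi$ and $\psi$ are entire and $\phi(0)=\psi(0)=1$. Then

$$DV(x)^*z=\psi\,\Pi z+2\big((\phi'b_0+\psi'x)\cdot z\big)x .$$

The last term is a bounded multiple of $x$ when $z=TV(x)$. Dividing the equation by a scalar $1+O(\eta)$, we obtain

$$x+\eta_1\Pi Tx=-\eta_2\Pi Tb_0,$$

with scalars $\eta_1,\eta_2=\eta(1+o(1))$, uniformly in $U$. Since $\|\Pi T\|\le1$,

$$x=-\eta_2\sum_{i\ge0}(-\eta_1)^i(\Pi T)^{i+1}b_0 .$$

The vectors $b_0$ and $b_{m+1}$ are opposite on a cycle of length $2m+2$. Hence $b_{m+1}\cdot(\Pi T)^ib_0$ is zero for $i\le m$ and equals $2^{-m}$ for $i=m+1$. We conclude that

$$|\hat\mu_h\cdot b_{m+1}|=2^{-m}\eta^{m+1}\nu^{-1}(1+o(1))\ge c_1N^{2m+1}\varepsilon^{2m+2}.\qquad\square$$

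### 5.2 An advection–diffusion–reaction problem with one parameter

The problems in Theorem 5.1 are abstract, and their coefficients oscillate in $\mu$. The next result shows that the logarithm already occurs for a finite element problem whose operator is affine in one parameter. It also settles case (c) for $m=0$.

**Theorem 5.2.** *Let $\mathcal P=[-1,1]$. Take $\mathcal P_{ad}=[-\frac12,\frac12]$ and $\delta_0=\frac12$ in case (b), and $\mathcal P_{ad}=\mathcal P$ in case (c). For all small $\varepsilon$ there are two problems (1) such that*

- *$A(\mu)=A_0+\mu A_1$, $\alpha=3/4$, $M_j=3\,j!$, and $\frac12\le J_h''\le\frac32$;*
- *their reduced spaces are spanned by snapshots and satisfy (2), and their reduced data coincide;*
- *their minimizers are at least $c_2N\varepsilon^2$ apart, with $c_2>0$ absolute.*

*Both are piecewise linear finite element discretizations of uniformly elliptic equations on an interval of length $O(\log(1/\varepsilon))$. Every method without queries has error at least $c_2N\varepsilon^2/2$ on one of them.*

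*Proof.* Let $n$ be the least integer with $a_n:=2\cdot16^{-n}\le\varepsilon/\sqrt2$. Then $a_n\asymp\varepsilon$ and $n\asymp\log(1/\varepsilon)$. Let $\mu^1,\dots,\mu^n$ be the zeros of the Chebyshev polynomial $T_n$, and set

$$\theta_j(\mu)=\frac{\mu-\mu^j}8,\qquad w=\theta_1\cdots\theta_n=a_nT_n .$$

For $\sigma=\pm1$, let $(\tau_1,\dots,\tau_{2n+1})=(\theta_1,\dots,\theta_n,\sigma/4,\theta_n,\dots,\theta_1)$. On $X_h=\mathbb R^{2n+2}$ define

$$A=I-\sum_i\tau_i\,e_{i+1}e_i^{\mathsf T},\qquad f=e_1,\qquad \tilde J=\tfrac12(1+u_{2n+2})^2+\tfrac12(\mu-\mu_d)^2,$$

with $\mu_d\in\mathcal P_{ad}$ chosen below. Since $|\tau_i|\le1/4$, the stated values of $\alpha$ and $M_j$ are admissible.

*Reduced data.* The state has entries $u_i=\tau_1\cdots\tau_{i-1}$, and the adjoint state satisfies $p_i=\tau_ip_{i+1}$. At $\mu^j$, exactly the first $j$ entries of $u_h$ and the last $j$ entries of $p_h$ are nonzero. These snapshots do not depend on $\sigma$, and they span

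$$X_n^u=\operatorname{span}(e_1,\dots,e_n),\qquad X_n^p=\operatorname{span}(e_{n+3},\dots,e_{2n+2}).$$

Solving the two triangular reduced systems gives $r_u=w\,e_{n+1}$ and $r_p=w\,e_{n+2}$. Thus (2) holds.

The sign $\sigma$ occurs only in entry $(n+2,n+1)$ of $A_0$. All vectors in the reduced spaces vanish in positions $n+1$ and $n+2$. Hence the reduced data do not depend on $\sigma$.

*Minimizers.* We have

$$J_h=\tfrac12\big(1+\sigma w^2/4\big)^2+\tfrac12(\mu-\mu_d)^2 .$$

By Markov's inequality, the second derivative of the first term is $O(n^4a_n^2)$. Hence $\frac12\le J_h''\le\frac32$ for small $\varepsilon$. Moreover,

$$J_h'(\mu_d)=\tfrac\sigma2\big(1+\sigma w^2/4\big)\,ww'\big|_{\mu_d},\qquad |ww'(\cos\varphi)|=\frac{n\,a_n^2\,|\sin2n\varphi|}{2\sin\varphi}.$$

Choose $\mu_d=\cos\varphi$ as follows. In case (b), take $\varphi=\frac\pi2-\frac\pi{4n}$, so that $|ww'(\mu_d)|\ge na_n^2/2$. In case (c), take $\varphi=\frac\pi{4n}$, so that $|ww'(\mu_d)|\ge2n^2a_n^2/\pi$.

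The distance from $\mu_d$ to the ends of $\mathcal P_{ad}$ is at least of order $n^{-2}$, whereas $|J_h'(\mu_d)|\le n^2a_n^2$. For small $\varepsilon$ both minimizers are therefore interior. They lie on opposite sides of $\mu_d$, each at distance at least $\frac16|ww'(\mu_d)|$. This gives the separation.

*Finite element realization.* On $(0,2n+3)$, take continuous piecewise linear functions with integer nodes and zero boundary values. The nodal basis is orthonormal for the inner product $\int(uv+\frac16u'v')$. For such functions,

$$u(i)\,v(i+1)=\int_i^{i+1}\Big(uv+\tfrac12(uv'-u'v)-\tfrac13u'v'\Big).$$

Let $\tau=\tau_i$ on $(i,i+1)$ for $1\le i\le2n+1$, and $\tau=0$ on the two end cells. Then $A$ is the matrix of

$$a(u,v;\mu)=\int\Big(\big(\tfrac16+\tfrac\tau3\big)u'v'+\tfrac\tau2(u'v-uv')+(1-\tau)uv\Big).$$

This form is uniformly elliptic because $|\tau|\le1/4$. The load is $v\mapsto v(1)$ and the observation is $u(2n+2)$. $\square$

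### 5.3 The uncorrected method is of first order

Let $\mathcal P=\mathcal P_{ad}=[-1,1]$, $X_h=\mathbb R^3$, $f=e_1$, and

$$Au=(u_1,\ u_2-\theta_1u_1,\ u_3-\theta_2u_2),\qquad \theta_1=\frac{\varepsilon(1-\mu)}2,\qquad \theta_2=\frac\mu4 .$$

Take $\tilde J=\frac12(1+u_3)^2+\frac12\mu^2$. Let $X_n^u=\operatorname{span}(e_1)$, which is spanned by the snapshot at $\mu=1$, and let $X_n^p=X_h$. Then $u_n=e_1$, $p_n=(\theta_1\theta_2,\theta_2,1)$ and $\rho_0=|\theta_1|\le\varepsilon$.

The uncorrected reduced cost is $\frac12+\frac12\mu^2$. The adjoint gradient formula of [11], evaluated at $(u_n,p_n)$, gives $\mu+\theta_1'\theta_2=(1-\varepsilon/8)\mu$. Both lead to $\hat\mu_n=0$. However,

$$J_h=\tfrac12\big(1+\varepsilon\mu(1-\mu)/8\big)^2+\tfrac12\mu^2$$

has its minimizer at $-\varepsilon/8+O(\varepsilon^2)$. So no sharper analysis of the uncorrected method can give (11) in general.

## 6 Conclusions

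For linear coercive problems with quadratic cost, state and adjoint spaces of uniform accuracy $\varepsilon$ locate a minimizer with positive definite Hessian to within $O(N\varepsilon^2)$, and this accuracy can be certified online. For analytic parameter dependence, the optimal parameter thus has asymptotically twice as many guaranteed digits as the state. Each further pair of high-fidelity solves gains a factor $O(N^2\varepsilon^2)$.

The lower bounds are worst-case statements, in which the problem depends on $\varepsilon$, so a fixed problem may converge faster. For $m\ge1$ we have not proved optimality in case (c) or when $d\le3m$. We have not tested the bounds numerically, and the constants $\kappa_j$ and $\Gamma_*$ may be pessimistic in applications.

## References

[1] N. M. Alexandrov, J. E. Dennis, R. M. Lewis, and V. Torczon. A trust-region framework for managing the use of approximation models in optimization. *Struct. Optim.*, 15:16–23, 1998.

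[2] S. Banholzer, T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. An adaptive projected Newton non-conforming dual approach for trust-region reduced basis approximation of PDE-constrained parameter optimization. arXiv:2012.11653, 2020.

[3] R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numer.*, 10:1–102, 2001.

[4] R. Becker and B. Vexler. A posteriori error estimation for finite element discretization of parameter identification problems. *Numer. Math.*, 96:435–459, 2004.

[5] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[6] A. Cohen, W. Dahmen, R. DeVore, and J. Nichols. Reduced basis greedy selection using random training sets. arXiv:1810.09344, 2018.

[7] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[8] M. A. Dihlmann and B. Haasdonk. Certified PDE-constrained parameter optimization using reduced basis surrogate models for evolution problems. *Comput. Optim. Appl.*, 60(3):753–787, 2015.

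[9] S. Halilovic and O. Heinzel. Certifying physics-informed surrogates for PDE-constrained optimization. arXiv:2612.36920, 2026.

[10] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization. *ESAIM Math. Model. Numer. Anal.*, 55:1239–1269, 2021.

[11] A. Manzoni and S. Pagani. A certified reduced basis method for PDE-constrained parametric optimization problems by an adjoint-based approach. MATHICSE Technical Report 15.2015, EPFL, 2015.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Rev.*, 42(2):247–264, 2000.

[14] E. Qian, M. Grepl, K. Veroy, and K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM J. Sci. Comput.*, 39(5):S434–S460, 2017.

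[15] B. Yao, D. Luo, L. Cao, N. Kovachki, T. O'Leary-Roseberry, and O. Ghattas. Derivative-informed Fourier neural operator: universal approximation and applications to PDE-constrained optimization. arXiv:2512.14086, 2025.
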